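# Sharp Rates for Ramp Approximation of the Inner Function in Kolmogorov's Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Katsuura and Sprecher write every continuous function of $n\ge2$ variables as $\sum_{q=0}^{2n}\Phi_q[\sum_p\lambda_p\psi(x_p+qe_n)]$, where $\psi$ is independent of $n$ and is a limit of sums of sigmoids. We determine how well such a function can be approximated with $N$ piecewise linear sigmoids (ramps). Let $\varepsilon_N>0$ decrease to zero. If $\psi$ has to serve only finitely many $n$, the error $\varepsilon_N$ is always attainable. If it has to serve all $n$, that error is attainable if and only if $\sum\varepsilon_N=\infty$. Summable rates require more terms. A Lipschitz, or absolutely continuous, function serving all large $n$ with at most $m_n$ terms exists if and only if $m_n^{1/n}\to\infty$. For summable rates that satisfy a regularity condition, we find the required number of terms up to a constant factor in $n$. It is doubly exponential for the rates $N^{-s}$, $s>1$.*

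**Keywords**—Superpositions, Kolmogorov, Inner function, Sigmoids, Rate of approximation, Lower bounds.

## 1. INTRODUCTION

Throughout, $\mathcal E=[0,1]$, $h=1/5!$ and $\mathcal D=[0,1+h]$. We write $\|g\|$ for the supremum norm, $|A|$ for Lebesgue measure, and $|x|$ for the maximum norm of a vector. A sequence of positive, integrally independent numbers $\lambda_p$ is fixed. A *rate* is a positive nonincreasing sequence $\varepsilon_1,\varepsilon_2,\dots$ tending to zero.

Let $n\ge2$, $e>0$ and $(m-1)e\le h$. A continuous function $\psi$ on $\mathcal D$ is *inner for* $(n,m,e)$ if every continuous $f$ on $\mathcal E^n$ has a representation

$$f(x_1,\dots,x_n)=\sum_{q=0}^{m-1}\Phi_q\Big[\sum_{p=1}^n\lambda_p\psi(x_p+qe)\Big] \tag{1}$$

with continuous $\Phi_q$. If this holds for some $e$, we say that $\psi$ *serves $n$ variables with $m$ terms*.

Sprecher (1993) strengthened the theorem of Kolmogorov (1957) by making one function $\psi$ inner for all the triples $(n,2n+1,e_n)$, where $e_n=\sum_{r\ge2n+2}1/r!$. Katsuura and Sprecher (1994) obtain $\psi$ as a limit of sums of sigmoids. Their error bound is of order $2^{-k}$ with about $k!$ sigmoids, which is slower than every negative power of the number of sigmoids. We ask how far this can be improved by a better choice of $\psi$.

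Some restriction on the sigmoid is needed, since otherwise it could be a rescaled copy of $\psi$. We use the ramp $\sigma(x)=\min(1,\max(0,x))$. Let $\Sigma_N$ be the set of functions $a_0+\sum_{i=1}^Na_i\sigma(s_ix+t_i)$ with arbitrary real parameters, and put

$$E_N(\psi)=\inf_{g\in\Sigma_N}\|\psi-g\|.$$

Every continuous monotone function has $E_N=O(1/N)$. For a bounded number of variables there is no limit to the possible improvement.

**THEOREM 1.** *For every rate $\varepsilon_N$ and every $n_0$, there is a nondecreasing Lipschitz function $\psi$, inner for $(n,2n+1,e_n)$ when $2\le n\le n_0$, such that $E_N(\psi)\le\varepsilon_N$ for all $N$.*

Independence of $n$ imposes an exact limit.

**THEOREM 2.** *Let $\varepsilon_N$ be a rate.*

*(a) If $\sum\varepsilon_N=\infty$, there is a nondecreasing function $\psi$, inner for $(n,2n+1,e_n)$ for every $n\ge2$, such that $E_N(\psi)\le\varepsilon_N$ for all $N$.*

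*(b) If $\sum\varepsilon_N<\infty$ and $E_N(\psi)=O(\varepsilon_N)$, then for each $C$ there are only finitely many $n$ for which $\psi$ serves $n$ variables with at most $C^n$ terms.*

Thus, with $2n+1$ terms, the rate $1/(N\log N)$ is attainable and the rate $1/(N\log^sN)$, $s>1$, is not. Part (b) rests on the next theorem, which also settles when a function independent of $n$ can be Lipschitz.

**THEOREM 3.** *For positive integers $m_n$, the following are equivalent.*

*(a) Some absolutely continuous function serves $n$ variables with at most $m_n$ terms for all large $n$.*

*(b) Some nondecreasing Lipschitz function does so.*

*(c) $m_n^{1/n}\to\infty$.*

To find the number of terms that a given summable rate requires, we assume that

$$N\varepsilon_N(\log N)^s\ \text{ is nonincreasing for }N\ge N_0,\text{ for some }s>1. \tag{2}$$

Take $N_0\ge2$ so large that also $N_0\varepsilon_{N_0}\le1/2$, and define

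$$b_j=\Big\lceil\frac1{N_j\varepsilon_{N_j}}\Big\rceil,\qquad N_{j+1}=b_jN_j. \tag{3}$$

Apart from rounding, this is the iteration of $N\mapsto1/\varepsilon_N$.

**THEOREM 4.** *Let the rate $\varepsilon_N$ satisfy (2). A function $\psi$ with $E_N(\psi)=O(\varepsilon_N)$, serving $n$ variables with at most $m_n$ terms for all large $n$, exists if and only if there is $c>0$ such that*

$$m_n\ge N_{\lfloor cn\rfloor}\quad\text{for all large }n.$$

*It can then be taken nondecreasing and Lipschitz.*

In the following examples, $s>1$.

| Rate | Terms needed for some $c>0$, and sufficient for every $c>0$ |
|---|---|
| $1/(N\log^sN)$ | $n^{cn}$ |
| $N^{-s}$ | $\exp(\exp(cn))$ |
| $2^{-N}$ | a tower of twos of height $\lfloor cn\rfloor$ |

The lower bounds remain true for arbitrary shifts in $[0,h]$ and for nonzero weights depending on $n$. For summable rates that violate (2), we do not determine the exact number of terms. We make no claim about the cost of approximating the $\Phi_q$.

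For fixed $n$, Lipschitz inner functions were given by Fridman (1967) and Sprecher (1972), and an algorithm by Actor and Knepley (2017). Approximation of superpositions by networks was studied by Kůrková (1992). Montanelli and Yang (2020) obtained algebraic rates for a Hölder inner function with deep networks, and Lai and Shen (2021) obtained first-order rates with two hidden layers. The closest negative result known to us is that of Vitushkin and Henkin (1967), which excludes continuously differentiable inner functions. It says nothing against Lipschitz functions or fast approximation, as Theorem 1 illustrates. Borrowed methods are credited where they are used.

## 2. THE RESOLVING FUNCTIONS

Fix $(n,m,e)$. For $x\in\mathcal E^n$, $z\in\mathcal D^n$ and a continuous function $g$ on $\mathcal D$, write

$$x^q=(x_1+qe,\dots,x_n+qe),\qquad \xi^g(z)=\sum_{p=1}^n\lambda_pg(z_p).$$

Let $\delta>0$, and let $Z\subset\mathcal D^n$ be a finite set on which $\xi^g$ is one-to-one. An index $0\le q<m$ is

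- *sure* at $x$ if, for some $z\in Z$ with $|z-x^q|<\delta$, the function $\xi^g$ equals $\xi^g(z)$ throughout a neighborhood of $x^q$;
- *false* at $x$ if $\xi^g(x^q)=\xi^g(z)$ for some $z\in Z$ with $|z-x^q|\ge\delta$.

No index is both. We say that $g$ *resolves to $\delta$* if $Z$ can be chosen so that, at every $x$, the sure indices outnumber the false ones.

**LEMMA 1.** *To each $g$ that resolves to $\delta$ one can assign $\rho(g,\delta)>0$ with the following property. If $\psi$ is continuous, and for arbitrarily small $\delta$ there is such a $g$ with $\|\psi-g\|<\rho(g,\delta)$, then $\psi$ is inner for $(n,m,e)$.*

The first source of resolving functions is Kolmogorov's majority argument.

**LEMMA 2.** *Let $S$ be a finite union of closed intervals, no two points of which differ by $qe_n$ with $1\le q\le2n$. Suppose that the components of $\mathcal D\setminus S$ are shorter than $\delta$, and that a continuous function $g$ takes distinct constant rational values on them. Then $g$ resolves to $\delta$ for $(n,2n+1,e_n)$.*

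*Proof.* Let $Y$ contain one point of each component, and put $Z=Y^n$. Integral independence makes $\xi^g$ one-to-one on $Z$. For each $p$, at most one index has $x_p+qe_n\in S$. Hence at least $n+1$ indices are sure. ∎

In Theorems 3 and 4 the sure indices will be a small minority, and the false ones must be controlled separately. For compact sets $K_i\subset\mathcal D$ of positive measure, put

$$u_i(x)=|K_i\cap[0,x]|/|K_i|.$$

Call $q$ *free* at $x$ if no coordinate of $x^q$ belongs to $\bigcup_iK_i$.

**LEMMA 3.** *Suppose that every open subinterval of $\mathcal D$ contains one of the sets $K_1,K_2,\dots$. Let countably many triples $(n,m,e)$ be given, each having more than $4n^3$ free indices at every $x\in\mathcal E^n$. If $\alpha_i>0$ and $\sum\alpha_i<\infty$, there are $a_i\in[0,\alpha_i]$ such that $\sum a_iu_i$ is inner for all these triples.*

Lemmas 1 and 3 are proved in Section 6.

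## 3. THE CONSTRUCTION OF $\psi$ WITH $2n+1$ TERMS

Put $d_k=\varepsilon_{2^{k+1}}-\varepsilon_{2^{k+2}}$. Infinitely many $d_k$ are positive. We shall construct functions $\psi_k$, $k\ge0$, with

$$\psi_k\in\Sigma_{2^k},\qquad\|\psi_{k+1}-\psi_k\|\le d_k. \tag{4}$$

Their limit satisfies $\|\psi-\psi_k\|\le\varepsilon_{2^{k+1}}$, so that $E_N(\psi)\le\varepsilon_N$ for all $N$.

We may always *wait*, that is, repeat the current function. When that function resolves to $\delta$ for finitely many triples, we wait until $\varepsilon_{2^{k+1}}$ is less than the corresponding numbers $\rho$. The limit then satisfies the hypothesis of Lemma 1 for this $\delta$, however (4) is continued.

*Proof of Theorem 1.* We use the insertion of gaps and plugs of Fridman (1967) and Actor and Knepley (2017). The point is that their number can be fixed before their size is chosen.

Let $\Delta=\{\pm qe_n:2\le n\le n_0,\ 1\le q\le2n\}$. Call $S\subset\mathcal D$ *admissible* if it is a finite union of nondegenerate closed intervals with rational endpoints, and no two of its points differ by an element of $\Delta$. Put $g_S(x)=|S\cap[0,x]|$. Begin with $S=\emptyset$ and $\psi_0=0$.

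Let the current function be $g_S$, and let $\delta>0$. Choose a finite set $Y$ of rational interior points that meets every open subinterval of length $\delta/2$, with no two points differing by an element of $\Delta$. Let $w>0$ be rational. For each $y\in Y$ and $d\in\Delta$, delete from $S$ an open interval with rational endpoints, of length at most $3w$, containing $[y+d,y+d+w]$. Discard isolated points, and then adjoin the intervals $[y,y+w]$.

For small $w$, the resulting set $S'$ is admissible. By Lemma 2, $g_{S'}$ resolves to $\delta$ for all $n\le n_0$. The number of intervals in $S'$ has a bound independent of $w$, while $\|g_{S'}-g_S\|\to0$ as $w\to0$.

Wait until $2^k$ exceeds this bound and $d_k>0$. Then choose $w$ so small that $\psi_{k+1}=g_{S'}$ satisfies (4). Repeating this with $\delta\to0$ gives the required function. It is nondecreasing and has Lipschitz constant at most 1. ∎

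*Proof of Theorem 2(a).* By Cauchy's condensation test,

$$\sum_k2^kd_k\ge\sum_kd_k\sum_{l=0}^k2^{l-1}=\sum_l2^{l-1}\varepsilon_{2^{l+1}}=\infty. \tag{5}$$

Begin with $\psi_0(x)=x/(1+h)$. All the functions below are nondecreasing and map $\mathcal D$ onto $\mathcal E$. Stage $r=2,3,\dots$ will produce a function that resolves to $1/r$ for every $n\le r$.

First wait until $d_k>0$, and replace $\psi_k$ by $g=(1-\eta)\psi_k+\eta\psi_0$, where $\eta=\min(1,d_k)$. This step satisfies (4), and $g$ is strictly increasing. Put

$$I_{ki}=\{x:(i-1)2^{-k}<g(x)<i2^{-k}\},\qquad1\le i\le2^k.$$

Wait until an index $k_1$ at which these intervals are shorter than $1/(2r)$. By (5), there are $k_2>k_1$ and rational numbers $\theta_k$ with

$$0\le\theta_k\le2^kd_k,\qquad\sum_{k=k_1}^{k_2-1}\theta_k=1.$$

For $k_1\le k<k_2$, choose distinct points $y_{ki}\in I_{ki}$, no two of which differ by $qe_n$ with $n\le r$ and $1\le q\le2n$. Take $w$ so small that the intervals $[y_{ki},y_{ki}+w]$ are disjoint, lie in their respective $I_{ki}$, and have a union free of these differences. Define

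$$g_k(x)=2^{-k}\sum_{i=1}^{2^k}\sigma\Big(\frac{x-y_{ki}}w\Big),\qquad\psi_{k+1}=\psi_k+\theta_k(g_k-g).$$

On $I_{ki}$, both $g$ and $g_k$ lie between $(i-1)2^{-k}$ and $i2^{-k}$. Hence $\|\psi_{k+1}-\psi_k\|\le d_k$. Moreover, $\psi_{k+1}$ is a convex combination of $g,g_{k_1},\dots,g_k$, so it uses at most $2^{k_1}+\sum_{l=k_1}^k2^l=2^{k+1}$ ramps. Thus (4) holds.

At the end of the stage, $g$ has disappeared and $\psi_{k_2}=\sum\theta_kg_k$. Lemma 2 applies with $\delta=1/r$ for all $n\le r$, the set $S$ being the union of the intervals $[y_{ki},y_{ki}+w]$ with $\theta_k>0$. We wait as described above and pass to stage $r+1$. Lemma 1 completes the proof. ∎

## 4. THE CONSTRUCTION OF A LIPSCHITZ FUNCTION $\psi$

Let $O_1,O_2,\dots$ enumerate the open subintervals of $\mathcal D$ with rational endpoints. Both constructions in this section produce sets $K_i\subset O_i$ for Lemma 3.

Small sets containing a translate of every $r$-point set were studied by Alon, Bukh, and Sudakov (2009). We need a version in which the translate lies in a short progression, for many values of $r$ at once. Its proof is in Section 6.

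**LEMMA 4.** *For each $\eta>0$ there is $\beta>1$ with the following property. For every $R$ there are a cyclic group $\mathbb Z_M$, a subset $H$ of density at most $\eta$, and elements $v_1,\dots,v_R$ such that, for $r\le R$ and any $y_1,\dots,y_r\in\mathbb Z_M$, some integer $1\le q\le\beta^r$ puts all the points $y_p+qv_r$ in $H$.*

*Proof that (c) implies (b) in Theorem 3.* Let $\beta_k$ correspond to $\eta_k=2^{-k-3}$. Choose $2\le n_1<n_2<\cdots$ so that $m_n\ge5n^3\lceil\beta_k^n\rceil$ for $n\ge n_k$. Stage $k$ defines the steps $e(n)$ for $n_k\le n<n_{k+1}$.

At stage $k$, let

$$\Delta_k=\{qe(n):n_1\le n<n_k,\ 0<|q|<m_n\}.$$

Choose a closed interval $J_k\subset O_k$ so short that no two of its points differ by an element of $\Delta_k$. Require also that $J_k+\Delta_k$ lie in an open set $V_k$ with $|V_k|\le2^{-k-1}|J_i|$ for all $i<k$.

Apply Lemma 4 with $\eta_k$ and $R=n_{k+1}$, representing each $v_n$ by an integer in $[1,M]$. Let $H_k$ be the union of the intervals $((y-1)w,(y+1)w)$ over the integers $y$ whose residues lie in $H$, and put $e(n)=v_nw$. Take $w$ so small that $m_ne(n)\le h$ for $n_k\le n<n_{k+1}$, and that $|H_k\cap J_i|\le3\eta_k|J_i|$ for $i\le k$.

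The compact sets

$$K_i=J_i\setminus\Big(\bigcup_{k\ge i}H_k\cup\bigcup_{k>i}V_k\Big)$$

have measure at least $3|J_i|/8$.

Let $n_k\le n<n_{k+1}$, $m=m_n$, $e=e(n)$ and $x\in\mathcal E^n$. Apply Lemma 4 to translates of the integers $\lfloor x_p/w\rfloor$. Every block of $\lceil\beta_k^n\rceil$ consecutive indices contains one for which all coordinates of $x^q$ lie in $H_k$. So at least $5n^3$ indices avoid $K_1,\dots,K_k$.

For $i>k$, all nonzero differences of the shifts belong to $\Delta_i$. By the choice of $J_i$ and $V_i$, each progression $x_p+qe$ therefore meets $\bigcup_{i>k}K_i$ at most once. At least $5n^3-n>4n^3$ indices are free. Lemma 3, with $\alpha_i=2^{-i}|K_i|$, gives the required Lipschitz function. ∎

For Theorem 4, observe that (2) and (3) imply

$$2\le b_0\le b_1\le\cdots,\qquad N_j\ge2^{j+1},\qquad b_j\ge\text{const}\cdot(j+1)^s. \tag{6}$$

In particular, $\kappa=\prod_j(1-1/b_j)>0$.

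*Proof of sufficiency in Theorem 4.* We may assume $c\le1$. Put $\ell_j=h/N_j$, and call the intervals $[i\ell_j,(i+1)\ell_j]$ *cells of level $j$*. Each consists of $b_j$ cells of the next level, its children.

For a cell $J$ of level $j$, let $C_j=J$. For $l\ge j$, obtain $C_{l+1}$ by keeping all but the last child of each level-$l$ cell of $C_l$. The set $K(J)=\bigcap C_l$ is compact and nowhere dense, and $|K(J)|\ge\kappa|J|$.

Choose successively cells $J_i\subset O_i$ of levels $j_1<j_2<\cdots$, and put $K_i=K(J_i)$. We require $N_{j_1}\ge100/c$, $j_i>i$, and

$$J_i\cap\big[(K_1\cup\dots\cup K_{i-1})+\ell_i\mathbb Z\big]=\emptyset. \tag{7}$$

This is possible because the set in brackets is closed and nowhere dense.

*Free indices.* Let $n$ be large, and put $L=\lfloor cn\rfloor$, $m=N_L$, $e=\ell_L$ and $l=\lfloor L/3\rfloor$. Fix $x\in\mathcal E^n$. Let $T$ range over the interiors of the $N_l$ cells of level $l$ in $[0,h]$.

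Reject $T$ if some $x_p+T$ meets a cell $J_i$ with $i\le n$ and $j_i>l$. At most $2n^2<N_l/2$ intervals are rejected.

Call $p$ *pending* if $x_p+T$ meets a cell $J_i$ with $j_i\le l$. For each $p$, the proportion of such $T$ is at most $\sum_i2/N_{j_i}\le c/25$. At least half of the intervals therefore have at most $2cn/25$ pending coordinates. Choose one of these that has not been rejected.

We now shrink $T$ once for each pending $p$. If $T$ has length $\ell_k$, where $k\ge l$, then $x_p+T$ contains the interior of a cell of level $k+1$. The interior of its last child misses every $K_i$ with $j_i\le l$. Replace $T$ by the corresponding subinterval, of length $\ell_{k+2}$.

This uses at most $4cn/25\le L/3$ levels. The final interval therefore contains at least $2^{L/3}-1$ shifts $qe$, and for these all coordinates of $x^q$ avoid $K_1,\dots,K_n$.

For $i>n$, the step $e$ is a multiple of $\ell_i$ and exceeds $|J_i|$. By (7), each progression $x_p+qe$ meets $\bigcup_{i>n}K_i$ at most once. Hence at least $2^{L/3}-1-n>4n^3$ indices are free.

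Apply Lemma 3 with $\alpha_i=2^{-i}\ell_{j_i+1}$. The resulting function $\psi=\sum a_iu_i$ serves all large $n$ with $N_{\lfloor cn\rfloor}$ terms. It is nondecreasing and has Lipschitz constant at most $1/\kappa$.

*The rate.* For $l\ge j_i$, let $u_{i,l}(x)=|C_l\cap[0,x]|/|C_l|$, where the sets $C_l$ are those of $J_i$. The functions $u_{i,l}$ and $u_{i,l+1}$ agree at the endpoints of the cells of level $l$, and differ by at most $\ell_{l+1}/|C_l|$. Also, $C_{l+1}$ consists of at most $N_l/N_{j_i}$ intervals. Consequently

$$u_{i,l+1}\in\Sigma_{N_l/N_{j_i}},\qquad\|u_i-u_{i,l+1}\|\le\frac{2\ell_{l+2}}{\kappa\ell_{j_i}}.$$

For $N_l\le N<N_{l+1}$, approximate $\psi$ by $\sum_{j_i\le l}a_iu_{i,l+1}$. This uses at most $N_l$ ramps, and the error is at most $(2/\kappa+1)\ell_{l+2}$. By (3), $\ell_{l+2}\le\varepsilon_{N_{l+1}}\le\varepsilon_N$. ∎

## 5. THE LOWER BOUNDS

In this section the shifts $qe$ in (1) may be any numbers $t_q\in[0,h]$, and the weights any nonzero numbers. Let $P$ be the set of points at which $\psi$ has a finite nonzero derivative. The next lemma is an averaging argument in the spirit of Vitushkin and Henkin (1967).

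**LEMMA 5.** *If every continuous function on $\mathcal E^n$ has a representation (1), then the set*

$$A=\{x\in\mathcal E^{n-1}:\text{for every }q\text{ there is }p\text{ with }x_p+t_q\in P\}$$

*has measure zero.*

*Proof.* The set $P$ is a countable union of sets on which $\psi$ has a Lipschitz inverse. Hence the preimage of a null set under $\psi$ meets $P$ in a null set.

Suppose $|A|>0$, and choose $x$ uniformly in $A$. By Fubini's theorem, each variable $\sum_{p<n}\lambda_p\psi(x_p+t_q)$ then has an absolutely continuous distribution. Let $k_{q,y}$ be its density translated by $\lambda_n\psi(y+t_q)$. The function

$$\Omega(y)=\sum_q\int|k_{q,y}-k_{q,0}|$$

is continuous on $\mathcal E$, and $\Omega(0)=0$.

Suppose that $f=F(x_n)$ has a representation. We may take the $\Phi_q$ bounded. Averaging over $A$ gives

$$|F(y)-F(0)|\le\Omega(y)\max_q\|\Phi_q\|.$$

For $F(y)=\sqrt{\Omega(y)+y}$, this fails as $y\to0$. ∎

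Note also that an inner function is not constant on $[h,1]$. Otherwise the right side of (1) would be constant on $[h,1-h]^n$.

*Completion of the proof of Theorem 3.* Clearly (b) implies (a). Let $\psi$ be an absolutely continuous inner function. Then $P_0=P\cap[h,1]$ has positive measure $2\alpha$. Given $0<\eta<\alpha$, choose a finite union of intervals $Q\subset[h,1]$ with $|Q\,\triangle\,P_0|<\eta$. Thus $|Q|>\alpha$.

Choose $x_1,\dots,x_{n-1}$ independently and uniformly in $\mathcal E$. By the Glivenko–Cantelli theorem, for large $n$ the following event has probability greater than $1/2$: for every $t\in[0,h]$, at least $\alpha(n-1)$ of the points $x_p+t$ lie in $Q$.

For a fixed $t$, the probability that so many of them lie in $Q\setminus P$ is at most $(2\eta^\alpha)^{n-1}$. If $\psi$ serves $n$ variables with $m$ terms, Lemma 5 therefore gives

$$m\ge\tfrac12(2\eta^\alpha)^{-(n-1)}. \tag{8}$$

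This holds for all $n$ beyond a bound depending on $\psi$ and $\eta$. Since $\eta$ is arbitrary, (a) implies (c). ∎

*Proof of Theorem 2(b).* We follow the argument used by Dolzhenko (1962) for rational functions. Choose $G_N\in\Sigma_N$ with $\|\psi-G_N\|\le C\varepsilon_N$. If $N\le N'\le2N$, the difference $G_{N'}-G_N$ has at most $7N$ linear pieces and norm at most $2C\varepsilon_N$. Hence

$$\int_{\mathcal D}|G_{N'}'-G_N'|\le28CN\varepsilon_N. \tag{9}$$

Since $\sum2^k\varepsilon_{2^k}<\infty$, the derivatives $G_{2^k}'$ converge in $L^1$. Thus $\psi$ is absolutely continuous, and (8) applies. ∎

*Proof of necessity in Theorem 4.* We first describe the set where $\psi'$ vanishes. Put $g_j=G_{N_j}$. One passes from $N_j$ to $N_{j+1}$ in $\lceil\log_2b_j\rceil$ steps of the kind used in (9), and throughout these steps $N\varepsilon_N\le2/b_j$. Therefore

$$\int_{\mathcal D}|g_{j+1}'-g_j'|=O(b_j^{-1}\log b_j).$$

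Fix $0<\gamma<1-1/s$. By (6), these integrals remain summable after multiplication by $b_j^\gamma$. In particular, $g_j'\to\psi'$ in $L^1$ and almost everywhere.

Since $\psi$ is not constant on $[h,1]$, we can choose $j_0$ with $b_{j_0}^\gamma\ge256$ and

$$\sum_{j\ge j_0}b_j^\gamma\int_h^1|g_{j+1}'-g_j'|<\frac12\int_h^1|g_{j_0}'|.$$

The same strict inequality then holds on some interval $I\subset[h,1]$ on which $|g_{j_0}'|$ is a constant $v>0$. For $0<y<v$, let $U_j(y)$ be the closure of

$$\{x\in I:|g_j'(x)|\ge y>|g_{j+1}'(x)|\}.$$

We have $\int_0^v|U_j(y)|\,dy\le\int_I|g_{j+1}'-g_j'|$. So for some $y$, the sets $U_j=U_j(y)$ satisfy

$$\sum_{j\ge j_0}b_j^\gamma|U_j|\le|I|/2. \tag{10}$$

Each $U_j$ is a union of at most $4N_{j+1}$ closed intervals. At almost every point of $I$ outside $U=\bigcup_{j\ge j_0}U_j$ we have $|\psi'|\ge y$, so that the point belongs to $P$.

*A random choice of coordinates.* Divide $[0,h]$ into $\nu$ intervals of length at most $|I|/2$. Assign to each its own group of $r=\lfloor(n-1)/\nu\rfloor$ of the first $n-1$ coordinates. For one such interval $T$, take an interval $X\subset\mathcal E$ of length $|I|/2$ with $X+T\subset I$. Choose the coordinates $x_1,\dots,x_r$ of its group independently and uniformly in $X$.

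For $j_0\le j\le\infty$, put

$$w_j=1+\sum_{i=j_0}^jb_i^\gamma\,\mathbf 1_{U_i},\qquad\Pi_j(t)=\prod_{p=1}^rw_j(x_p+t).$$

By (10), each factor has expectation at most 2 for every fixed real $t$.

Let $j$ be finite. If $\sup_t\Pi_j(t)>1$, the supremum is attained where some $x_p+t$ is the left endpoint of a component of some $U_i$, $i\le j$. Indeed, moving $t$ to the left until this first happens loses no membership in these sets. There are at most $8N_{j+1}$ such endpoints, and $w_j\le N_{j+1}$. Summing over $p$ and the endpoints, and conditioning on $x_p$, we obtain

$$\mathbb E\sup_t\Pi_j(t)\le1+8rN_{j+1}^2\,2^{r-1}\le5r\,2^rN_{j+1}^2.$$

Suppose that $\psi$ serves $n$ variables with $m$ terms. By Markov's inequality, outside an event of probability at most $(5r+1)2^{-r}$,

$$\sup_t\Pi_j(t)\le4^rN_{j+1}^3\ \text{ for all finite }j,\qquad\Pi_\infty(t_q)\le4^rm\ \text{ for all }q. \tag{11}$$

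For large $n$, therefore, (11) holds in all $\nu$ groups with positive probability. By Lemma 5, almost surely some shift $t_q$ puts none of the $n-1$ coordinates in $P$. Hence there are a group satisfying (11) and a shift $t_q$ for which all $r$ points $x_p+t_q$ of the group lie in $U$.

*The iteration.* Number these points so that $x_p+t_q\in U_{j_p}$ with $j_1\le\dots\le j_r$. Put

$$M_i=\prod_{p\le i}b_{j_p}^{\gamma/6}.$$

Then $M_i^6\le\Pi_{j_i}(t_q)$. For $i\ge r/2$ we also have $M_i^3\ge16^i\ge4^r$. Thus (11) yields

$$M_i\le N_{j_i+1}\quad(i\ge r/2),\qquad M_r^3\le m.$$

Let $k=\lceil6/\gamma\rceil$. If $r/2\le i\le r-k$ and $M_i>N_l$, the first inequality forces $j_i\ge l$. Since the $b_j$ are nondecreasing,

$$M_{i+k}\ge b_lM_i>N_{l+1}.$$

For large $n$ we have $M_{\lceil r/2\rceil}>N_0$, and induction gives $m\ge M_r>N_{\lfloor r/(2k)\rfloor}$. The theorem follows with $c=1/(4k\nu)$. ∎

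## 6. PROOFS OF THE SUPPORTING LEMMAS

*Proof of Lemma 1.* Each $\bar x\in\mathcal E^n$ has a neighborhood and a number $\gamma>0$ such that, for all $x$ in the neighborhood, all $q$, and all $z\in Z$:

1. if $\xi^g(\bar x^q)\ne\xi^g(z)$, then $|\xi^g(x^q)-\xi^g(z)|>3\gamma$;
2. if $|z-\bar x^q|<\delta$, then $|z-x^q|<\delta$;
3. if $q$ is sure at $\bar x$, then $\xi^g(x^q)=\xi^g(\bar x^q)$.

Take a finite subcover and a common $\gamma$, so small that the points of $\xi^g(Z)$ are more than $4\gamma$ apart. Put $\rho=\gamma/\sum_{p\le n}\lambda_p$. Let $\chi$ be continuous with values in $[0,1]$, equal to 1 on $[-\gamma,\gamma]$ and to 0 outside $(-2\gamma,2\gamma)$.

Extend $f$ beyond the cube by moving each coordinate to the nearest point of $\mathcal E$, and define

$$\varphi_q(y)=\frac1m\sum_{z\in Z}f(z_1-qe,\dots,z_n-qe)\,\chi\big(y-\xi^g(z)\big).$$

The summands have disjoint supports, so $\|\varphi_q\|\le\|f\|/m$.

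Let $\|\psi-g\|<\rho$, and let $x$ lie in the neighborhood of $\bar x$. If $q$ is not false at $\bar x$, properties 1 and 2 show that $\varphi_q(\xi^\psi(x^q))=\theta_qf(x')/m$, where $0\le\theta_q\le1$ and $x'$ is a point with $|x'-x|<\delta$. By property 3, we can take $\theta_q=1$ for the indices sure at $\bar x$.

If $b$ indices are false at $\bar x$, the sum $\Theta$ of the $\theta_q$ therefore satisfies $b+1\le\Theta\le m$. With $\omega_f$ denoting the modulus of continuity,

$$\Big|f(x)-\sum_q\varphi_q(\xi^\psi(x^q))\Big|\le\Big(1-\frac{\Theta-b}m\Big)\|f\|+\omega_f(\delta)\le\Big(1-\frac1m\Big)\|f\|+\omega_f(\delta).$$

For small enough $\delta$, the right side is at most $(1-1/(2m))\|f\|$. As in Kolmogorov (1957), we repeat the construction for the remainder. The corrections decrease geometrically, and their sums are the required functions $\Phi_q$. ∎

*Proof of Lemma 3.* We use the category method (Kahane, 1975) and a dimension count of the kind used by Sauer, Yorke, and Casdagli (1991).

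Fix a triple and $\delta>0$. We shall show that, for all large $k$ and almost all $a\in\mathbb R^k$, the function $g=\sum_{i\le k}a_iu_i$ resolves to $\delta$. This suffices. In the compact space $\prod_i[0,\alpha_i]$, the sequences whose sum $\sum a_iu_i$ lies within $\rho(g,\delta)$ of some resolving $g$ then form a dense open set. Baire's theorem, applied to all the triples and to $\delta=1,1/2,\dots$, reduces the assertion to Lemma 1.

Divide $\mathcal D$ into intervals shorter than $\min(\delta,e)/2$. Take $k$ so large that the interior of each contains $2nm+1$ sets $K_i$, $i\le k$, with disjoint convex hulls.

The functions $u_1,\dots,u_k$ are constant on each component of $\mathcal D\setminus\bigcup_{i\le k}K_i$. By compactness, there are finitely many components such that, at every $x$, more than $4n^3$ indices have all coordinates of $x^q$ in these components. Let $Y$ contain one point of each. Let $Z\subset Y^n$ contain one representative for each value of $\xi^g$ on $Y^n$. Each of the indices just described is sure or false. It remains to prove that at most $2n^3$ indices are false.

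For $z\in Y^n$, introduce the signed measure and the vector

$$\mu_{q,z}(x)=\sum_p\lambda_p\big([x_p+qe]-[z_p]\big),\qquad W_{q,z}(x)=\Big(\int u_i\,d\mu_{q,z}(x)\Big)_{i\le k},$$

where $[y]$ is the unit mass at $y$. The vector is a Lipschitz function of $x$. The equality $\xi^g(x^q)=\xi^g(z)$ says that $W_{q,z}(x)$ is orthogonal to $a$.

For almost every $a$, there is no $x$ at which $n+1$ linearly independent vectors $W_{q,z}(x)$ are orthogonal to $a$. To see this, fix $n+1$ pairs $(q,z)$ and a minor of order $n+1$. On the set of $x$ where that minor has modulus at least $1/j$, Cramer's rule expresses $n+1$ coordinates of $a$ as locally Lipschitz functions of $x$ and the other $k-n-1$ coordinates. These vectors $a$ lie in a locally Lipschitz image of a subset of $\mathbb R^{k-1}$, which is a null set. There are only countably many choices to consider.

Fix $a$ outside these null sets, and fix $x$. For each false $q$, let $z$ be the corresponding point of $Z$ and write $\mu_q=\mu_{q,z}(x)$. These measures involve at most $2nm$ points. In each interval of our division, choose a hull of some $K_i$, $i\le k$, containing none of these points. The chosen hulls cut $\mathcal D$ into pieces shorter than $\min(\delta,e)$.

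For a chosen $i$, the integral $\int u_i\,d\mu_q$ is the mass to the right of its hull, and the total mass is zero. Thus the vector of masses of the pieces is a linear function of $W_{q,z}(x)$. These mass vectors therefore span a space of dimension at most $n$. Each has at most $2n$ nonzero entries, so altogether they charge at most $2n^2$ pieces.

For a false $q$, some $p$ has $|x_p+qe-z_p|\ge\delta$. The mass of the piece containing $x_p+qe$ is then an integral combination of the weights in which $\lambda_p$ has coefficient 1. This piece is therefore charged. But a piece contains $x_p+qe$ for at most $n$ pairs $(p,q)$, since it is shorter than $e$. Hence at most $2n^3$ indices are false. ∎

*Proof of Lemma 4.* Let $B\ge2/\eta$ be a large integer, and put $\beta(R)=B^{9-8/\sqrt R}$. For $R=1,2,4,\dots$ we prove the assertion with $\beta(R)$ in place of $\beta$, together with the following conditions:

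- the density of $H$ is at most $(2-1/R)/B$;
- $M\le B^{19R}$, and all prime factors of $M$ are less than $B^{18R}$.

The lemma then holds with $\beta=B^9$. For $R=1$, take $M=B$, $H=\{0\}$ and $v_1=1$.

Assume the assertion for $R$. Given $r\le R$ points, at most $\beta(R)^r$ translates of the set of successful shifts cover $\mathbb Z_M$. So a uniformly random translate of $H$ contains all $r$ points with probability at least $\beta(R)^{-r}$.

Choose a prime $L$ between $B^{18R}$ and $2B^{18R}$. The group $\mathbb Z_M\times\mathbb Z_L$ is cyclic, and its order satisfies the conditions for $2R$. Independently for each $l\in\mathbb Z_L$, let $H^{(l)}$ be all of $\mathbb Z_M$ with probability $1/(4BR)$, and otherwise a uniformly random translate of $H$. Put

$$H'=\{(y,l):y\in H^{(l)}\}.$$

With probability at least $1/2$, the density increases by at most $1/(2BR)$, as required. For $r\le R$, the elements $(v_r,0)$ work, because each $H^{(l)}$ contains a translate of $H$.

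For $R<r\le2R$, take the element $(0,1)$. Fix points $(y_p,l_p)$, $p\le r$, and group them according to $l_p$. At most one group has more than $R$ members. A given $q$ therefore succeeds with probability at least $\beta(R)^{-r}/(4BR)$.

Among the positive integers $q\le\beta(2R)^r<L$, a greedy choice gives at least $\beta(2R)^r/(8R^2)$ for which the sets $\{l_p+q:p\le r\}$ are disjoint. Their successes are independent. Since $(\beta(2R)/\beta(R))^r\ge B^{2\sqrt R}$, all of them fail with probability at most

$$\exp\big(-B^{\sqrt R}/(32R^3)\big).$$

There are at most $RB^{76R^2}$ tuples to consider. When $B$ exceeds an absolute constant, the total probability of failure is less than $1/2$ for every $R$. Some choice of $H'$ therefore has all the required properties. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $h$ | $1/5!$ |
| $\mathcal E$, $\mathcal D$ | the intervals $[0,1]$ and $[0,1+h]$ |
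| $n$, $m$, $e$ | number of variables, number of terms, and step in (1) |
| $e_n$ | $\sum_{r\ge2n+2}1/r!$ |
| $\Sigma_N$ | sums of a constant and $N$ ramps |
| $E_N(\psi)$ | uniform distance from $\psi$ to $\Sigma_N$ |
| $N_j$, $b_j$ | the sequences defined in (3) |
| $x^q$ | $(x_1+qe,\dots,x_n+qe)$ |
| $\xi^g(z)$ | $\sum_p\lambda_pg(z_p)$ |
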